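# A short convergence proof for an extrapolated fixed-point optimization method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rakjarungkiat and Nimana proved that their method MESCoM-CGD converges strongly to the minimizer of a strongly convex smooth function over the common fixed points of finitely many cutters satisfying the demi-closedness principle. We give a short, self-contained proof of this theorem. The residual of one pass through the cutters is used as a penalty function. This shows directly that the iterates enter, and then stay in, every ball around the solution. The proof needs no preliminary boundedness argument, no contraction estimate and no auxiliary lemma on real sequences. With the other hypotheses unchanged, it covers all nonnegative stepsizes that tend to zero and have divergent sum.

**Keywords:** conjugate gradient direction; cutter; extrapolation; penalty function; strong convergence

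**Mathematics Subject Classification:** 47H09, 47J25, 65K10, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in C:=\bigcap_{i=1}^m \operatorname{Fix}T_i \tag{1.1}
$$

under two standing assumptions:

**(A1)** $f:\mathcal H\to\mathbb R$ is $\eta$-strongly convex and $L$-smooth.

**(A2)** $T_1,\dots,T_m:\mathcal H\to\mathcal H$ are cutters, and $C\neq\emptyset$.

The set $C$ is closed and convex, so (1.1) has exactly one solution, which we call $x^*$.

### 1.1. Related works

Yamada [2] treated fixed-point constraints by the hybrid steepest descent method, which alternates a gradient step with a nonexpansive operator. Extensions to quasi-nonexpansive operators are due to Yamada and Ogura [3], Cegielski and Zalas [4], Aoyama and Kohsaka [5], and Cegielski [6], among others; see [7] for an overview.

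Prangprakhon and Nimana [8] combined the conjugate gradient direction of Iiduka and Yamada [9] with the extrapolation of Cegielski and Censor [10]. Their convergence theorem assumes that the gradients are bounded along the iterates.

Rakjarungkiat and Nimana [1] removed this assumption by normalizing the direction, following Petrot et al. [11]. Their result, [1, Theorem 2.4], is the subject of this note. The theorems on hybrid steepest descent do not apply to it directly. The direction contains a memory term, and the normalization could a priori make the effective stepsizes summable.

The proof in [1] is the only one known to us. It first establishes boundedness by a case analysis based on Maingé's lemma [12]. It then derives a recursion from Yamada's contraction estimate [2], and concludes by a lemma of Saejung and Yotkaew [13] on subsequences.

### 1.2. Our contribution

We prove the theorem from two short lemmas, neither of which involves the iterates. The first says that the extrapolated step lowers the squared distance to $x^*$ by a multiple of a residual $R$. The second says that a large multiple of $R$ compensates, up to any prescribed error, for the amount by which $f$ falls below $f(x^*)$. Together they give, for each $r>0$, a constant $c>0$ such that

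$$
\|x^{k+1}-x^*\|^2\le\max\{r^2,\ \|x^k-x^*\|^2-c\beta_k\}\quad\text{for all large }k,
$$

where $\beta_k$ is the stepsize. Since $\sum_k\beta_k=\infty$, convergence follows. The two proofs compare as follows.

| Step | In [1] | Here |
|---|---|---|
| Extrapolated step | Lemma 3.1, using the quoted Facts 1.4 and 1.5 | Lemma 3.1, from the definition of a cutter |
| Boundedness | Lemmas 3.3 and 3.4, using [12] | Not needed |
| Contraction recursion | Lemma 3.5, using [2] | Replaced by the gradient inequality (1.2) |
| Demi-closedness | Nested subsequences of the iterates | Lemma 3.2 |
| Passage to the limit | Proposition 3.6, quoted from [13] | Summation and induction |

The individual ideas have earlier sources.

- The computation in Lemma 3.1 is essentially that of Cegielski and Censor [10].
- Lemma 3.2 is the classical convergence argument for exterior penalties [14], applied to $R$.
- Nedić [15] and Wang and Bertsekas [16] offset the error in the objective against progress toward feasibility, under error bounds for the constraints. No error bound is assumed here.
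- Trapping the iterates near the solution is a standard device for subgradient methods; see Shor [17] and, with feasibility steps, Helou Neto and De Pierro [18]. It is used in $\mathbb R^n$ to prove boundedness of normalized iterations in [19] and [20, Lemma 4.2].

Our contribution is to combine these ideas so that one estimate replaces both the boundedness argument and the convergence argument.

Section 2 states the method and the theorem, and Section 3 contains the proof. Section 4 gives two complements on which the proof does not depend.

### 1.3. Mathematical preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

The function $f$ is *$L$-smooth* if it is Fréchet differentiable and $\nabla f$ is $L$-Lipschitz. It is *$\eta$-strongly convex*, where $\eta>0$, if $f-\frac\eta2\|\cdot\|^2$ is convex. The gradient inequality for this convex function reads

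$$
\langle\nabla f(y),z-y\rangle\le f(z)-f(y)-\frac\eta2\|z-y\|^2\qquad(y,z\in\mathcal H). \tag{1.2}
$$

Taking $y=0$ shows that $f$ is bounded below and has bounded sublevel sets. These sets are also closed and convex, so the following textbook fact applies to them.

**Fact 1.1.** *Every sequence in a bounded closed convex subset of $\mathcal H$ has a subsequence that converges weakly to a point of that subset.*

Let $U:\mathcal H\to\mathcal H$ have a nonempty fixed-point set $\operatorname{Fix}U$. It is a *cutter* if

$$
\langle z-Ux,\ Ux-x\rangle\ge0\qquad(x\in\mathcal H,\ z\in\operatorname{Fix}U). \tag{1.3}
$$

It satisfies the *demi-closedness principle* if $z^n\rightharpoonup z$ and $\|Uz^n-z^n\|\to0$ imply $z\in\operatorname{Fix}U$. This is the standard definition, and the one used in the proof in [1]; see also Example 4.2.

Put $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. For $\lambda\in[0,2]$, the extrapolated step is

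$$
T_{\sigma,\lambda}(y):=y+\lambda\sigma(y)(Ty-y),
$$

where $\sigma(y):=1$ for $y\in C$, and

$$
\sigma(y):=\frac{\sum_{i=1}^m\langle Ty-S_{i-1}y,\ S_iy-S_{i-1}y\rangle}{\|Ty-y\|^2}\qquad\text{for }y\notin C. \tag{1.4}
$$

Lemma 3.1 shows that the denominator is nonzero.

## 2. Algorithm and its convergence

The method of [1] is the modified extrapolated sequential constraint method with conjugate gradient direction.

---

**Algorithm 1: MESCoM-CGD**

**Initialization:** Take $\mu>0$, nonnegative sequences $\{\beta_k\}$, $\{\varphi_k\}$, $\{\lambda_k\}$, and any $x^1\in\mathcal H$. Let $d^1:=-\nabla f(x^1)$.

**Iterative step** ($k\in\mathbb N$): Compute

$$
\begin{aligned}
y^k&:=x^k+\mu\beta_k\frac{d^k}{\max\{1,\|d^k\|\}},\\
x^{k+1}&:=T_{\sigma,\lambda_k}(y^k),\\
d^{k+1}&:=-\nabla f(x^{k+1})+\varphi_{k+1}\frac{d^k}{\max\{1,\|d^k\|\}}.
\end{aligned}
$$

---

**Assumption 2.1.**

**(H1)** $\beta_k\to0$ and $\sum_{k=1}^\infty\beta_k=\infty$.

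**(H2)** $\varphi_k\to0$.

**(H3)** For some $\varepsilon\in(0,1)$, all $\lambda_k$ lie in $[\varepsilon,2-\varepsilon]$.

**(H4)** Each $T_i$ satisfies the demi-closedness principle.

**Remark 2.2.** In [1] it is also required that $\mu<2\eta/L^2$, $\beta_k\in(0,1]$ and $\sum_k\beta_k^2<\infty$. The last condition implies $\beta_k\to0$. Hence the next theorem contains [1, Theorem 2.4].

**Theorem 2.3.** *Under (A1), (A2) and (H1)–(H4), every sequence $\{x^k\}$ produced by Algorithm 1 converges strongly to the solution $x^*$ of (1.1).*

## 3. Proof of Theorem 2.3

Define the residual

$$
R(y):=\sum_{i=1}^m\|S_iy-S_{i-1}y\|^2 .
$$

It vanishes exactly when $S_iy=y$ for all $i$, that is, exactly when $y\in C$.

**Lemma 3.1.** *Assume (A2). Then $\sigma$ is well defined, and for all $y\in\mathcal H$, $z\in C$ and $\lambda\in[0,2]$,*

$$
\|T_{\sigma,\lambda}(y)-z\|^2\le\|y-z\|^2-\lambda(2-\lambda)R(y).
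$$

*Proof.* The case $y\in C$ is trivial, so let $R(y)>0$. Put $v_i:=S_iy-S_{i-1}y$ and $v:=\sum_iv_i=Ty-y$. The numerator in (1.4) equals

$$
N:=\sum_{i\le j}\langle v_i,v_j\rangle=\tfrac12\big(\|v\|^2+R(y)\big).
$$

Thus $N>0$, and $N^2\ge\|v\|^2R(y)$ by the arithmetic-geometric mean inequality. Applying (1.3) to $T_j$ at $S_{j-1}y$ gives $\langle z-S_jy,v_j\rangle\ge0$, so

$$
\langle z-y,v\rangle\ge\sum_{j=1}^m\langle S_jy-y,v_j\rangle=N.
$$

In particular $v\ne0$, and $\sigma(y)=N/\|v\|^2$. Expanding the square, we obtain

$$
\|y+\lambda\sigma(y)v-z\|^2\le\|y-z\|^2-\lambda(2-\lambda)\frac{N^2}{\|v\|^2}\le\|y-z\|^2-\lambda(2-\lambda)R(y).\qquad\square
$$

The second lemma shows that $R$ is a penalty function for (1.1). Its inequality holds on the whole space, which is why we shall not need a bound on the iterates.

**Lemma 3.2.** *Assume (A1), (A2) and (H4). For every $\rho>0$ there is $M>0$ such that*

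$$
f(x^*)-f(y)\le\rho+MR(y)\qquad\text{for all }y\in\mathcal H.
$$

*Proof.* Otherwise, for each $n\in\mathbb N$ there is $z^n$ with

$$
f(z^n)+nR(z^n)<f(x^*)-\rho.
$$

Since $f$ is bounded below, $R(z^n)\to0$. All $z^n$ lie in the sublevel set $\{f\le f(x^*)-\rho\}$. By Fact 1.1 we may pass to a subsequence with $z^n\rightharpoonup z$ and $f(z)\le f(x^*)-\rho$.

For each $i$, the convergence $R(z^n)\to0$ gives

$$
\|S_{i-1}z^n-z^n\|\to0\quad\text{and}\quad\|T_i(S_{i-1}z^n)-S_{i-1}z^n\|\to0.
$$

Hence $S_{i-1}z^n\rightharpoonup z$, and $z\in\operatorname{Fix}T_i$ by (H4). So $z\in C$ and $f(z)<f(x^*)$, a contradiction. $\square$

*Proof of Theorem 2.3.* Write

$$
a_k:=\|x^k-x^*\|^2,\qquad s_k:=\|y^k-x^*\|,\qquad t_k:=\frac{\mu\beta_k}{\max\{1,\|d^k\|\}},\qquad e_k:=\|d^k+\nabla f(y^k)\|.
$$

The algorithm gives $\|d^k+\nabla f(x^k)\|\le\varphi_k$ and $\|y^k-x^k\|\le\mu\beta_k$. Therefore $e_k\le\varphi_k+L\mu\beta_k\to0$.

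Expanding $a_k=\|(y^k-x^*)-t_kd^k\|^2$ gives $s_k^2\le a_k+2t_k\langle d^k,y^k-x^*\rangle$. By Lemma 3.1 and (H3),

$$
a_{k+1}\le s_k^2-\varepsilon^2R(y^k)\le a_k+2t_k\langle d^k,y^k-x^*\rangle-\varepsilon^2R(y^k). \tag{3.1}
$$

Fix $r>0$, and let $M$ be given by Lemma 3.2 for $\rho=\eta r^2/8$. Since $e_k\to0$ and $t_k\le\mu\beta_k\to0$, there is $k_0$ such that

$$
e_k\le\eta r/8\quad\text{and}\quad 2t_kM\le\varepsilon^2\qquad\text{for all }k\ge k_0.
$$

Consider any $k\ge k_0$ with $a_{k+1}>r^2$. Then $s_k>r$ by (3.1). The Cauchy–Schwarz inequality, (1.2) and Lemma 3.2 yield

$$
\begin{aligned}
\langle d^k,y^k-x^*\rangle&\le e_ks_k+\langle\nabla f(y^k),x^*-y^k\rangle\\
&\le e_ks_k+\rho+MR(y^k)-\frac\eta2s_k^2\\
&\le MR(y^k)-\frac\eta4s_k^2 .
\end{aligned} \tag{3.2}
$$

Moreover, with the constant $D:=(1+\|\nabla f(x^*)\|)/r+\eta/8+L$,

$$
\max\{1,\|d^k\|\}\le1+\|\nabla f(x^*)\|+e_k+Ls_k\le Ds_k,
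$$

so $t_ks_k\ge\mu\beta_k/D$. Substituting (3.2) into (3.1) and using $2t_kM\le\varepsilon^2$, we get

$$
a_{k+1}\le a_k-\frac\eta2t_ks_k^2\le a_k-c\beta_k,\qquad\text{where }c:=\frac{\eta\mu r}{2D}>0.
$$

We have therefore shown that

$$
a_{k+1}\le\max\{r^2,\ a_k-c\beta_k\}\qquad\text{for all }k\ge k_0. \tag{3.3}
$$

If $a_{k+1}>r^2$ held for all $k\ge k_0$, then (3.3) and $\sum_k\beta_k=\infty$ would force $a_k\to-\infty$. So $a_k\le r^2$ for some $k>k_0$, and then for every later $k$ by (3.3). Since $r>0$ was arbitrary, $x^k\to x^*$. $\square$

## 4. Some consequences and illustrations

### 4.1. Variational inequality problem

Let $F:\mathcal H\to\mathcal H$ be $L$-Lipschitz and $\eta$-strongly monotone, meaning that $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. It is well known that exactly one $x^*\in C$ satisfies $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in C$; see [7, Section 1].

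**Corollary 4.1.** *Let $F$ and $x^*$ be as above, and assume (A2) and (H1)–(H4). Then the iterates $x^k$ of Algorithm 1, with $F$ in place of $\nabla f$, converge strongly to $x^*$.*

*Proof.* The function $g(y):=\langle F(x^*),y-x^*\rangle+\frac\eta2\|y-x^*\|^2$ satisfies (A1) and is minimized over $C$ at $x^*$. Hence Lemma 3.2 applies to $g$. Strong monotonicity gives

$$
\langle F(y),x^*-y\rangle\le g(x^*)-g(y)-\frac\eta2\|y-x^*\|^2,
$$

which replaces (1.2) in the derivation of (3.2). The rest of the proof of Theorem 2.3 uses no property of $\nabla f$ other than Lipschitz continuity. $\square$

### 4.2. The role of weak convergence in (H4)

Theorem 2.3 becomes false if the implication in (H4) is required only for strongly convergent sequences. This is so even under the parameter restrictions of [1].

**Example 4.2.** Let $\mathcal H=L^2(\mathbb R)$, $m=1$, $\mu=\lambda_k=1$, $\varphi_k=0$ and $\beta_k=1/(k+1)$. Put $\tau_k:=\sum_{j<k}\beta_j$. Let $p$ and $u^k$ be the indicator functions of $[-1,0]$ and $[\tau_k,\tau_k+1]$, and let $f(x):=\frac12\|x-p\|^2$. Set

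$$
x^k:=\tfrac12p+\tfrac14u^k,\qquad y^k:=x^k+\beta_k(p-x^k).
$$

The points $y^k$ are nonzero and distinct. Define $Ty^k:=x^{k+1}$ for all $k$, and $T:=0$ elsewhere. Since $\langle u^k,u^{k+1}\rangle=1-\beta_k$, we have

$$
\langle y^k-x^{k+1},x^{k+1}\rangle=\frac{2\beta_k+\beta_k^2}{16}>0.
$$

So $T$ is a cutter with $\operatorname{Fix}T=\{0\}$.

As $y^k\rightharpoonup p/2$ and $\|y^k-p/2\|\ge1/8$, no subsequence of $\{y^k\}$ converges strongly. Consequently, if $z^n\to z$ and $\|Tz^n-z^n\|\to0$, then $z^n$ eventually lies outside $\{y^k:k\in\mathbb N\}$, and so $z=0$. Thus the weakened hypothesis holds.

However, $\sigma\equiv1$ and $\|p-x^k\|<1$, so Algorithm 1 started at $x^1$ produces exactly the sequence $\{x^k\}$. It does not converge to $x^*=0$, because $\|x^k\|\ge1/2$.

## 5. Conclusions

The convergence theorem of [1] follows from a descent inequality for the extrapolated step and a penalty inequality for its residual. These lead to the single estimate (3.3), which gives strong convergence without a prior bound on the iterates. The argument also shows that square summability of the stepsizes and the upper bound on $\mu$ can be dropped, provided the stepsizes tend to zero and the remaining hypotheses hold.

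## References

1. D. Rakjarungkiat, N. Nimana, An extrapolated fixed-point optimization method for strongly convex smooth optimizations, *AIMS Math.*, **9** (2024).
2. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: *Inherently parallel algorithms in feasibility and optimization and their applications*, Elsevier, 2001, 473–504.
3. I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, *Numer. Funct. Anal. Optim.*, **25** (2004), 619–655.
4. A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, *Numer. Funct. Anal. Optim.*, **34** (2013), 255–283.
5. K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), 17.
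6. A. Cegielski, Application of quasi-nonexpansive operators to an iterative method for variational inequality, *SIAM J. Optim.*, **25** (2015), 2165–2181.
7. A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, *Optimization*, **66** (2017), 417–437. arXiv:1702.00812.
8. M. Prangprakhon, N. Nimana, Extrapolated sequential constraint method for variational inequality over the intersection of fixed-point sets, *Numer. Algorithms*, **88** (2021), 1051–1075. arXiv:2006.16217.
9. H. Iiduka, I. Yamada, A use of conjugate gradient direction for the convex optimization problem over the fixed point set of a nonexpansive mapping, *SIAM J. Optim.*, **19** (2009), 1881–1893.
10. A. Cegielski, Y. Censor, Extrapolation and local acceleration of an iterative process for common fixed point problems, *J. Math. Anal. Appl.*, **394** (2012), 809–818.
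11. N. Petrot, M. Prangprakhon, P. Promsinchai, N. Nimana, A dynamic distributed conjugate gradient method for variational inequality problem over the common fixed-point constraints, *Numer. Algorithms*, **93** (2023), 639–668.
12. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
13. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
14. A. V. Fiacco, G. P. McCormick, *Nonlinear programming: Sequential unconstrained minimization techniques*, New York: Wiley, 1968.
15. A. Nedić, Random algorithms for convex minimization problems, *Math. Program.*, **129** (2011), 225–253.
16. M. Wang, D. P. Bertsekas, Stochastic first-order methods with random constraint projection, *SIAM J. Optim.*, **26** (2016), 681–717.
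17. N. Z. Shor, *Minimization methods for non-differentiable functions*, Berlin: Springer, 1985.
18. E. S. Helou Neto, Á. R. De Pierro, Incremental subgradients for constrained convex optimization: A unified framework and new methods, *SIAM J. Optim.*, **20** (2009), 1547–1572.
19. M. Fukushima, A relaxed projection method for variational inequalities, *Math. Program.*, **35** (1986), 58–70.
20. A. Cegielski, A. Gibali, S. Reich, R. Zalas, An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space, *Numer. Funct. Anal. Optim.*, **34** (2013), 1067–1096. arXiv:1304.0690.
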